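\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{mydef}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ac}{a_{crit}}
\newcommand{\dd}{\,{\rm d}}

\title{Isoperimetric clusters in spaces with density $r^2+a$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the least perimeter that encloses and separates $k$ given masses in $\R^d$ with density $r^2+a$, $a\ge0$. An explicit map turns every such cluster into an unweighted cluster in $\R^{d+2}$, which gives a lower bound independent of $a$. For $k\le d$ the bound is attained exactly when $a$ is at most a critical value $\ac$; the optimal cluster is then a standard bubble that translates rigidly as $a$ varies. For $k=d+1$ the bound is attained only at $\ac$, and for $k=d+2$ never. (For $k\ge5$ these statements use a recent preprint of Wang.) In the plane, for $a$ slightly above $\ac$, an optimal double bubble is mirror-symmetric but not standard, and exceeds the bound by an amount of exact order $(a-\ac)^2$. For density $r^p+a$ with $a>0$, $0<p\ne2$ and $d\ge2$, no standard bubble enclosing two or more masses is optimal.
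\end{abstract}

\section{Introduction}

Two soap bubbles that join together form three spherical caps meeting at $120^\circ$. This standard double bubble has the least area for its two volumes, in $\R^3$ \citep{hmrr} and in higher dimensions \citep{rhls,reichardt}. Sullivan conjectured the corresponding statement for up to $n+1$ volumes in $\R^n$. \citet{mn} proved it for up to $\min(4,n)$ volumes, and a recent preprint of \citet{wang} proves it in full. Our question is whether standard bubbles remain optimal when volume and area are weighted by a density that grows with the distance $r$ from the origin.

For density $r^p$, $p>0$, the best single bubble is a ball whose boundary passes through the origin \citep{dahlberg,boyer}. On the line, the best double bubble is a pair of intervals with a common end at the origin \citep{huang}. \citet{hirsch} conjectured that in higher dimensions it is a standard double bubble whose junction passes through the origin, and \citet{collins} and \citet{parrott} gave numerical support.

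\citet{gc} added an offset, taking $\rho(r)=r^p+a$, and noticed that $p=2$ is special. As $a$ grows from zero to a critical value, the optimal single bubble slides towards the origin while its size and weighted perimeter stay fixed. They proved this on the line and gave numerical evidence in 2D and 3D. They also suggested that 1D double bubbles still meet at the origin, and asked what happens to double bubbles in the plane.

We explain the behaviour at $p=2$ and find how far it extends. The explanation is that, for every $a$, the problem with density $r^2+a$ is a restriction of the unweighted problem in two more dimensions (Lemma~\ref{lem:lift}). It follows that the rigid sliding persists for clusters of up to $d$ bubbles in $\R^d$, up to a critical offset that we determine. For $d+1$ bubbles only the critical offset survives (Theorem~\ref{thm:main}). The cases with five or more bubbles rely on Wang's preprint. For $d\ge2$, $a>0$ and two or more bubbles, no other exponent $p>0$ and no other offset allows a standard bubble to be optimal (Theorem~\ref{thm:only}).

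In 1D we obtain a counterexample to the suggestion about double bubbles. In 2D we answer the double bubble question for $p=2$ up to the critical offset, and describe the symmetry and perimeter of the solution just beyond it (Theorem~\ref{thm:beyond}).

\section{When the density is quadratic}

Except in \S\ref{sec:otherp}, the density is $\rho=r^2+a$, where $r=|x|$, $x\in\R^d$, $d\ge1$ and $a\ge0$. \emph{Mass} and \emph{perimeter} are weighted, while \emph{volume} and \emph{area} are not. Sets of zero volume are ignored, and $C$ denotes a constant that may change from line to line.

\begin{mydef}
A set $E$ of locally finite perimeter in $\{\rho>0\}$, with reduced boundary $\partial^*E$, has mass and perimeter
\[
M(E)=\int_E\rho\dd x,\qquad P(E)=\int_{\partial^*E}\rho\dd\mathcal H^{d-1}.
\]
A \emph{$k$-cluster} consists of disjoint regions $E_1,\dots,E_k$, not necessarily connected, with finite perimeters and finite positive masses. With $E_0$ denoting the exterior, its perimeter is $\frac12\sum_{i=0}^kP(E_i)$. We write $I_a$ for the infimum of this quantity when the masses $M_1,\dots,M_k$ are given. A cluster that attains it is \emph{isoperimetric}.
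\end{mydef}

For sets with bounded mass and perimeter, no mass can escape to infinity. Indeed, a unit cube $Q$ at a large distance $r$ has $|E\cap Q|\le Cr^{-2}$, so the relative isoperimetric inequality bounds the mass of $E$ in $Q$ by $Cr^{-2/d}$ times its perimeter in $Q$. The usual compactness theorem therefore shows that isoperimetric clusters exist; see also \citet[Theorem 2.5]{hirsch}.

\begin{mydef}
Write points of $\R^{d+2}$ as $(X,Y)\in\R^d\times\R^2$. For $\rho(x)>0$, $0<t<1$ and $\phi\in\R/2\pi\mathbb Z$, put
\begin{equation}
X=tx,\qquad Y=\sqrt{(1-t)(a+tr^2)}\;(\cos\phi,\sin\phi).
\label{eq:lift}
\end{equation}
The \emph{fibre} over $x$ is the surface traced out as $t$ and $\phi$ vary. The \emph{lift} $\widehat E$ of a set $E$ is the union of the fibres over its points.
\end{mydef}

\begin{lem}
\label{lem:lift}
If $E$ has finite mass and perimeter, then
\begin{equation}
{\rm Vol}(\widehat E)=\frac{\pi}{d+1}\,M(E),\qquad
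{\rm Area}(\partial^*\widehat E)=\frac{\pi}{d}\,P(E).
\label{eq:factors}
\end{equation}
\end{lem}

Neither factor involves $a$. Exchanging a weight for extra dimensions is a familiar device for monomial weights, where the lift is a solid of revolution; see \citet{cabre}. Here the fibres are instead spherical caps spanning the circle $X=0$, $|Y|^2=a$, and the projection onto $x$ is horizontally conformal in the sense of \citet{baird}.

\begin{proof}
Eq.~(\ref{eq:lift}) gives
\begin{equation}
|X|^2+|Y|^2-a=t(r^2-a)=\frac{|X|^2}{t}-at.
\label{eq:key}
\end{equation}
Let $U$ be the complement of $\{Y=0\}\cup\{X=0,\ |Y|^2\ge a\}$. For $(X,Y)\in U$ the right-hand side of eq.~(\ref{eq:key}) is strictly decreasing in $t$. It exceeds the left-hand side for small $t$ and is less than it at $t=1$. Hence eq.~(\ref{eq:lift}) is a bijection onto $U$.

At fixed $X$, the derivative of $|Y|^2/2$ with respect to $t$ is $-\rho/2$, so
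\begin{equation}
{\rm d}X\dd Y=\tfrac12\,t^d\rho\dd x\dd t\dd\phi .
\label{eq:jac}
\end{equation}
Thus the bijection is a diffeomorphism, and integration over $t$ and $\phi$ gives the volume.

Now regard $t$ and $x=X/t$ as functions on $U$. Differentiating eq.~(\ref{eq:key}), we find
\[
\nabla t=\frac2\rho\big((1-t)x,\,-Y\big),\qquad |\nabla t|^2=\frac{4(1-t)}{\rho}.
\]
For a fixed unit vector $\nu\in\R^d$ we have $t\nabla(\nu\cdot x)=(\nu,0)-(\nu\cdot x)\nabla t$. When this is squared the two terms in $(\nu\cdot x)^2$ cancel, leaving
\begin{equation}
|\nabla(\nu\cdot x)|=1/t.
\label{eq:conf}
\end{equation}
In the coordinates $(x,t,\phi)$ the lift is a product, with normal $(\nu,0,0)$, where $\nu$ is the normal of $E$. The change of variables formula for perimeter \citep[Proposition 17.1]{maggi} multiplies its area element by the Jacobian~(\ref{eq:jac}) and by the factor~(\ref{eq:conf}). So the area of $\partial^*\widehat E$ within $U$ is
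\[
2\pi\int_0^1\tfrac12t^{d-1}\dd t\;P(E)=\frac\pi dP(E).
\]

By Federer's criterion, it remains to check that the essential boundary of $\widehat E$ has zero area outside $U$. For $d\ge2$ the whole complement of $U$ has zero area. For $d=1$ the set $E$ is bounded, while $r\to\infty$ on approaching a point with $X=0$ and $|Y|^2>a$. So $\widehat E$ avoids a neighbourhood of each such point, and the rest of the complement of $U$ lies in a line and a circle.
\end{proof}

\section{Standard bubbles and the lower bound}

We describe standard bubbles by quadratic functions, as in \citet{mn}, but with the offset built in.

\begin{mydef}
\label{def:adapted}
Let $\kappa_1,\dots,\kappa_k>0$ and $c_1,\dots,c_k\in\R^n$, with $\kappa_0=0$ and $c_0=0$, satisfy
\begin{equation}
|c_i-c_j|^2+a(\kappa_i-\kappa_j)^2=1\qquad(0\le i<j\le k).
\label{eq:gram}
\end{equation}
Put $q_i(x)=c_i\cdot x-\frac12\kappa_i(|x|^2-a)$. The cluster with regions
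\[
E_i=\{x:\ q_i(x)>q_j(x)\mbox{ for all }j\ne i\}
\]
is \emph{adapted to $a$}, with \emph{curvatures} $\kappa_i$. A \emph{standard bubble} is a translate of a cluster that is adapted to some offset.
\end{mydef}

This agrees with Sullivan's definition. For $a>0$, eq.~(\ref{eq:gram}) says that the points $(c_i,\sqrt a\,\kappa_i)$ form a regular simplex. The inverse stereographic projection $x\mapsto(2\sqrt a\,x,\,a-|x|^2)/(|x|^2+a)$ carries the cluster to the corresponding partition of the sphere into $k+1$ congruent cells. The offset $a=0$ gives no further shapes, by Lemma~\ref{lem:adapted} below. In particular every two regions share a wall, and for $n\ge2$ every three meet at $120^\circ$.

A standard bubble in any position is defined in the same way by functions $f_i=b_i\cdot x-\frac12\kappa_i|x|^2+e_i$, with $f_0=0$. For a function $f$ of this form, $|\nabla f|^2+2\kappa f$ is a constant that is unchanged by translation. So
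\begin{equation}
|b_i-b_j|^2+2(\kappa_i-\kappa_j)(e_i-e_j)=1\qquad(i\ne j).
\label{eq:gram2}
\end{equation}
The wall between $E_i$ and $E_j$ has unit normal $-\nabla(f_i-f_j)$ and principal curvatures $\kappa_i-\kappa_j$.

\begin{lem}
\label{lem:adapted}
Given positive curvatures $\kappa_1,\dots,\kappa_k$, let
\begin{equation}
R^2=\frac{k+1}{2\sum_{0\le i<j\le k}(\kappa_i-\kappa_j)^2}.
\label{eq:R}
\end{equation}
A cluster in $\R^n$ with these curvatures that is adapted to $a$ exists if and only if either $a<R^2$ and $k\le n$, or $a=R^2$ and $k\le n+1$. It is unique up to an orthogonal map. For $k\le n$ it is obtained from the cluster adapted to $R^2$ by a translation, perpendicular to all the vectors $c_i$ of that cluster, through a distance
\begin{equation}
r_0=\sqrt{R^2-a}.
\label{eq:r0}
\end{equation}
\end{lem}

So all standard bubbles in $\R^n$ with the same curvatures are congruent.

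\begin{proof}
Eq.~(\ref{eq:gram}) says that the Gram matrix of $c_1,\dots,c_k$ is $\Gamma-a\kappa\kappa^T$, where $\Gamma_{ij}=\frac12(1+\delta_{ij})$. We have
\[
\kappa^T\Gamma^{-1}\kappa=2\sum\kappa_i^2-\frac{2}{k+1}\Big(\sum\kappa_i\Big)^2=R^{-2}.
\]
Hence this matrix is positive definite for $a<R^2$, is positive semidefinite of rank $k-1$ for $a=R^2$, and has a negative eigenvalue for $a>R^2$. This settles existence and uniqueness.

Finally, take the cluster adapted to $R^2$. If $k\le n$ there is a vector $v$ of length $r_0$ perpendicular to every $c_i$, and
\[
q_i(x-v)=(c_i+\kappa_iv)\cdot x-\tfrac12\kappa_i\big(|x|^2-a\big).
\]
The vectors $c_i+\kappa_iv$ satisfy eq.~(\ref{eq:gram}) for the offset $a$.
\end{proof}

We use the following result about unweighted clusters.

\begin{theorem}[Multi-bubble theorem]
\label{thm:euclid}
Let $n\ge3$ and $1\le k\le n$. For any $k$ positive volumes there is a standard bubble in $\R^n$ with these volumes, unique up to isometry. The clusters of least area with these volumes are exactly its isometric copies.
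\end{theorem}

The first assertion is due to \citet{montesinos}. The second is in \citet[Theorem 1.13]{mn} for $k\le4$, and in \citet{wang} for all $k$.

\subsection{The case $p=2$}

\begin{theorem}
\label{thm:main}
Let $d\ge1$, $1\le k\le d+2$ and $M_1,\dots,M_k>0$. Let $\kappa_i$ be the curvatures of the standard bubble in $\R^{d+2}$ with volumes $\pi M_i/(d+1)$. With $R$ given by eq.~(\ref{eq:R}), put
\[
\ac=R^2,\qquad P_*=\frac{d(d+2)}{d+1}\sum_{i=1}^k\kappa_iM_i .
\]
Then the least perimeter in $\R^d$ with density $r^2+a$ satisfies
\[
I_a\ge P_*\qquad\mbox{for every }a\ge0 .
\]
Equality holds if and only if
\begin{equation}
k\le d\ \mbox{ and }\ a\le\ac,\qquad\mbox{or}\qquad k=d+1\ \mbox{ and }\ a=\ac .
\label{eq:range}
\end{equation}
In these cases the isoperimetric cluster is unique up to an orthogonal map: it is the standard bubble with curvatures $\kappa_i$ that is adapted to $a$.
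\end{theorem}

For $k=1$, $R$ is the radius of the ball, and eq.~(\ref{eq:r0}) is the relation predicted by \citet{gc} for $a\le\ac$. The theorem says that a whole cluster of up to $d$ bubbles slides according to the same law.

\begin{proof}
{\bf Lower bound:} The standard bubble in $\R^{d+2}$ has pressures $(d+1)\kappa_i$. Its first variation under dilation therefore shows that its area is $(d+2)\sum\kappa_iV_i=\pi P_*/d$, where $V_i=\pi M_i/(d+1)$. Take any cluster in $\R^d$ with masses $M_i$ and perimeter $P$, and apply Lemma~\ref{lem:lift} to $E_1,\dots,E_k$ and their union. The lifted cluster has volumes $V_i$ and area $\pi P/d$. Theorem~\ref{thm:euclid} gives $P\ge P_*$.

{\bf Adapted clusters attain the bound:} By eq.~(\ref{eq:key}),
\begin{equation}
c_i\cdot X-\tfrac12\kappa_i\big(|X|^2+|Y|^2-a\big)=t\,q_i(x).
\label{eq:tq}
\end{equation}
So the lift of a cluster adapted to $a$ is again adapted to $a$, with the same curvatures and with vectors $(c_i,0)$. If the curvatures are those in the theorem, this lift is congruent to the standard bubble with volumes $V_i$. The original cluster then has masses $M_i$ and perimeter $P_*$.

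{\bf No other cluster attains it:} Suppose that $P=P_*$. By Theorem~\ref{thm:euclid} the lift is a standard bubble with curvatures $\kappa_i$, in some position. Its defining functions can be written as
\[
f_i=c_i\cdot X-\tfrac12\kappa_i\big(|X|^2+|Y|^2-a\big)+\alpha_i+\beta_i\cdot Y
   =t\,q_i(x)+\alpha_i+\beta_i\cdot Y,
\]
for some $c_i\in\R^d$, $\alpha_i\in\R$ and $\beta_i\in\R^2$.

For each $i\ge1$ choose a point of $U$ in the interior of the wall between region $i$ and the exterior. This is possible because two proper subspaces cannot cover an open piece of a sphere. Near this point the boundary of the region is $\{f_i=0\}$. The region is a product in the coordinates $(x,t,\phi)$, so its boundary in $U$ is a union of fibres. Hence for one fixed $x$, and an open set of $(t,\phi)$,
\[
t\,q_i(x)+\alpha_i+\beta_i\cdot Y=0 .
\]
Varying $\phi$ gives $\beta_i=0$, and then varying $t$ gives $\alpha_i=0$. Now eq.~(\ref{eq:gram2}) reduces to eq.~(\ref{eq:gram}), and $f_i=tq_i$ shows that the original cluster is adapted to $a$.

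Since $I_a$ is attained, it equals $P_*$ exactly when $\R^d$ contains a cluster with curvatures $\kappa_i$ adapted to $a$. Lemma~\ref{lem:adapted} turns this into condition~(\ref{eq:range}) and gives uniqueness.
\end{proof}

\subsection{Other values of $p$ and $a$}
\label{sec:otherp}

A standard bubble might conceivably be optimal without attaining our bound. We now exclude this. Each wall of an isoperimetric cluster has constant \emph{generalised curvature} $H+\nu\cdot\nabla\log\rho$, where $H$ is the sum of its principal curvatures with respect to the normal $\nu$.

\begin{theorem}
\label{thm:only}
Let $d\ge2$ and $2\le k\le d+1$, and let the density be $r^p+a$ with $p>0$ and $a>0$. Suppose that every wall of a standard bubble with masses $M_1,\dots,M_k$ has constant generalised curvature. Then $p=2$, the bubble is adapted to $a$, and condition~(\ref{eq:range}) holds.
\end{theorem}

Under these assumptions, then, a standard bubble is either one of the minimisers of Theorem~\ref{thm:main} or is not even in equilibrium. The first step of the proof follows the calculation of \citet{hirsch} for $a=0$.

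\begin{proof}
Consider a wall on which $f=b\cdot x-\frac12\kappa r^2+e$ vanishes, where $f=f_i-f_j$. There $\nu=\kappa x-b$ and $x\cdot\nu=\frac12\kappa r^2+e$, so the generalised curvature is
\[
(d-1)\kappa+p\,\frac{\frac12\kappa r^p+e\,r^{p-2}}{r^p+a}.
\]
If $b\ne0$ then $r$ ranges over an interval on the wall. For $p\ne2$ the functions $r^p$, $r^{p-2}$ and $1$ are linearly independent, so constancy forces $\kappa=e=0$. For $p=2$ it forces $e=a\kappa/2$. In both cases
\begin{equation}
(p-2)\kappa=0,\qquad e=a\kappa/2 .
\label{eq:linear}
\end{equation}

Take distinct $i,j\ge1$. The spheres $f_i=0$ and $f_j=0$ cross, so they are not concentric, and at most one of $f_i$, $f_j$ and $f_i-f_j$ has $b=0$. Two of these functions therefore satisfy the linear conditions~(\ref{eq:linear}), and hence all three do. As $\kappa_i>0$, it follows that $p=2$ and that the bubble is adapted to $a$. By eq.~(\ref{eq:tq}) its lift is a standard bubble, so its curvatures are those of Theorem~\ref{thm:main}. Lemma~\ref{lem:adapted} gives condition~(\ref{eq:range}).
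\end{proof}

\section{Double bubbles on the real line (1D)}

For a single interval, Theorem~\ref{thm:main} gives $P_*=(3M_1)^{2/3}$. This is the value found by \citet{gc}, now seen to express the classical isoperimetric inequality in $\R^3$.

For two masses we have $k=d+1$. At $a=\ac$ the isoperimetric cluster is a pair of adjacent intervals, whose common end is a zero of $q_1-q_2$. At the origin $q_1-q_2=a(\kappa_1-\kappa_2)/2$, which is non-zero if the masses differ. So for every pair of unequal masses there is an offset at which the optimal intervals do \emph{not} meet at the origin.

For example, eq.~(\ref{eq:gram}) holds with
\[
a=27,\qquad(\kappa_1,\kappa_2)=\left(\tfrac4{21},\tfrac5{42}\right),\qquad(c_1,c_2)=\left(-\tfrac17,\tfrac{11}{14}\right).
\]
Thus for density $x^2+27$ the intervals $[-6,1]$ and $[1,15]$ form the only isoperimetric cluster with their masses, up to reflection. Its perimeter is $63+28+252=343$.

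\section{Isoperimetric clusters in the plane (2D)}

\subsection{The case $k=2$, $a\le\ac$, in 2D}

Here Theorem~\ref{thm:main} needs only the double bubble theorem in $\R^4$ \citep{rhls}. For any two masses the solution is a standard double bubble, and
\[
\ac=\frac{3}{4(\kappa_1^2-\kappa_1\kappa_2+\kappa_2^2)}.
\]
By Lemma~\ref{lem:adapted} its two vertices are a distance $2R$ apart. The origin lies on the segment between them, at distances $R\pm r_0$ whose product is $a$. It moves from a vertex at $a=0$ to the midpoint at $a=\ac$.

For two equal masses $M$, the volume of a truncated ball in $\R^4$ gives
\[
\kappa^4=\frac1M\Big(\pi+\frac{9\sqrt3}{16}\Big),\qquad \ac=\frac{3}{4\kappa^2},\qquad P_*=\frac{16}{3}\kappa M .
\]
With $M=1$ the least perimeter is $P_*\approx7.597$ for all $a$ up to $\ac\approx0.370$. This matches the perimeter that \citet[Table 1]{hirsch} computed for their candidate at $a=0$.

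\subsection{The case $k=3$ in 2D}

\citet{hirsch} observe that for density $r^p$ the standard triple bubble with its central vertex at the origin is not in equilibrium. A positive offset changes this picture. For any three masses, a standard triple bubble is isoperimetric at $a=\ac$, and at no other positive offset. Moreover $I_a$ has a strict global minimum there, so adding this constant to the density $r^2$ strictly \emph{lowers} the least perimeter for the given masses.

For three equal masses $M$ the central vertex is at the origin and the outer walls are semicircles. Integrating the density over a half-disc and a triangle gives
\[
\kappa^4=\frac1M\Big(\frac{3\pi}4+\frac{7\sqrt3}{9}\Big),\qquad \ac=\frac{2}{3\kappa^2},\qquad P_*=8\kappa M .
\]

\subsection{The case $k=2$, $a>\ac$, in 2D}

\begin{theorem}
\label{thm:beyond}
Let $d=k=2$ and fix $M_1,M_2>0$. There are $\varepsilon,c,C>0$, depending on the masses, such that for $\ac<a<\ac+\varepsilon$:
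\begin{enumerate}
\item[(i)] Every isoperimetric cluster consists of three arcs joining two vertices. It is not a standard bubble. Each region is symmetric about the perpendicular bisector of the vertices, and this line passes through the origin.
\item[(ii)] $c\,(a-\ac)^2\le I_a-P_*\le C\,(a-\ac)^2$.
\end{enumerate}
\end{theorem}

So when its axis reaches the origin the double bubble stops sliding and begins to deform. Write $B$ for a double bubble with masses $M_1,M_2$ that is adapted to $\ac$. We need the following lemma, which is proved in appendix~\ref{sec:app}.

\begin{lem}
\label{lem:conv}
For $a$ near $\ac$ we have $I_a\le P_*+C(a-\ac)^2$. Any sequence of isoperimetric clusters with offsets tending to $\ac$ has a subsequence in which each cluster consists of three arcs, meeting at $120^\circ$ at two vertices, and these arcs converge smoothly to the arcs of some $B$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:beyond}]
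The clusters are not standard, by Theorem~\ref{thm:only}, and Lemma~\ref{lem:conv} gives the upper bound. If any of the remaining claims were false, it would fail along a sequence of offsets decreasing to $\ac$. It therefore suffices to prove them for all late terms of a subsequence as in Lemma~\ref{lem:conv}.

{\bf A first integral:} Orient the three arcs from one vertex to the other, and parametrise each by arc length as $x(s)$, $-L\le s\le L$. Let $T$ be the tangent, $\nu$ its clockwise rotation through a right angle, and $K$ the curvature, so that $T'=-K\nu$. Put $h=x\cdot\nu$. The generalised curvature of each arc is a constant,
\[
K+2h/\rho=2\lambda .
\]
These three constants are pressure differences, so $\sum\lambda=0$, where sums are over the three arcs.

Since $h'=K\rho'/2$, the quantity $J=\rho h-\lambda\rho^2/2$ is constant on each arc. This is the first integral that comes from rotational symmetry; compare \citet{kz}. Using also $\rho''=2-2Kh$, we obtain
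\begin{equation}
h=\frac{\lambda\rho}{2}+\frac J\rho,\qquad
K=\lambda-\frac{2J}{\rho^2},\qquad
\rho''=2-\lambda^2\rho+\frac{4J^2}{\rho^3}.
\label{eq:ode}
\end{equation}
At a vertex $\sum\nu=0$, and hence $\sum J=0$.

An arc of $B$ with curvature $\lambda_*$ has $h=\lambda_*\rho/2$, by the calculation in Theorem~\ref{thm:only}. So along our sequence $J\to0$ and $\lambda\to\lambda_*$. Also $L\to L_*$ with $|\lambda_*|L_*<\pi$, because no arc of $B$ is a full circle.

{\bf Symmetry:} Let $\Delta(s)=\rho(s)-\rho(-s)$. By eq.~(\ref{eq:ode}) it satisfies
\[
\Delta''=-\omega(s)\Delta,\qquad\Delta(0)=0,\qquad\mbox{with }\ \omega\le\lambda^2+12J^2/a^4 .
\]
For late terms of the sequence $\omega<\pi^2/L^2$. By Sturm comparison, $\Delta$ either vanishes identically or has no zero in $(0,L]$. The value $\Delta(L)$ is the same for all three arcs.

If $\Delta(L)=0$, then $\rho$, and hence $K$, is an even function of $s$ on each arc. Each arc is then symmetric about the perpendicular bisector of its ends. This line contains the origin, because the ends have the same value of $\rho$. This is the symmetry claimed in (i).

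Suppose instead that $\Delta(L)\ne0$, and choose the orientation so that $\Delta(L)>0$. We compare the angles at the two ends of each arc, in the spirit of the theorem of \citet{vogt} on arcs of monotone curvature. Identify the plane with $\mathbb C$, write $T={\rm e}^{{\rm i}\theta}$, and set
\[
\sigma(s)=\frac{\theta(s)+\theta(-s)}2,\qquad W(s)=\big(x(s)-x(-s)\big)\,{\rm e}^{-{\rm i}\sigma(s)} .
\]
Then
\[
W'=2\cos\frac{\theta(s)-\theta(-s)}2-{\rm i}\sigma'W,\qquad
\sigma'=J\big(\rho(-s)^{-2}-\rho(s)^{-2}\big).
\]
So $\sigma'$ has the sign of $J$ on $(0,L]$. The function $W$ vanishes at $0$ and converges in $C^1$ to $2\sin(\lambda_*s)/\lambda_*$, read as $2s$ if $\lambda_*=0$. Thus ${\rm Re}\,W>0$ on $(0,L]$ for late terms, and
\[
{\rm Im}\,W(L)=-\int_0^L\sigma'\,{\rm Re}\,W\dd s
\]
has the sign of $-J$, vanishing only if $J=0$.

On the other hand,
\[
W(L)^2=\frac{(x(L)-x(-L))^2}{T(L)\,T(-L)} .
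\]
Passing from one arc to the next turns the tangent by $120^\circ$ at one vertex and by $-120^\circ$ at the other. So $W(L)^2$ is the same for the three arcs, and so is $W(L)$, since its real part is positive. The three constants $J$ therefore have the same sign. Their sum is zero, so they all vanish. By eq.~(\ref{eq:ode}) the arcs then have constant curvature and form a standard double bubble, which is a contradiction. This proves (i).

{\bf Lower bound:} Let $\eta=\sum(|J|+|\lambda-\lambda_*|)$. At a vertex the three normals are $120^\circ$ apart, so $\sum h^2=\frac32r^2=\frac32(\rho-a)$. Eq.~(\ref{eq:R}) gives $\sum\lambda_*^2=3/(2\ac)$. Substituting for $h$ from eq.~(\ref{eq:ode}), we find that
\begin{equation}
a=\rho-\frac{\rho^2}{4\ac}+O(\eta)\le\ac+C\eta .
\label{eq:vertex}
\end{equation}
It remains to show that $\eta^2\le C(I_a-P_*)$. We do this by deforming the lifted cluster in $\R^4$.

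We first need the mean curvature of a lifted arc. At a point $x_0$ of the arc, put $g=2h/\rho$ and
\[
q(x)=(gx_0-\nu)\cdot x-\tfrac12g(|x|^2-a),\qquad \ell(x)=T\cdot(x-x_0),
\]
with $g$, $\nu$ and $T$ evaluated at $x_0$. The circle or line $q=0$ touches the arc at $x_0$ and has curvature $g$. By eq.~(\ref{eq:tq}) its lift lies on a sphere or hyperplane with principal curvatures $g$. To second order at $x_0$, the arc is the zero set of $q-\frac12(K-g)\ell^2$. Regarded as functions on $U$, $q$ and $\ell$ have orthogonal gradients of length $1/t$ along the fibre over $x_0$, by polarising eq.~(\ref{eq:conf}). The sum of the principal curvatures of the lifted arc is therefore
\begin{equation}
\widehat H=3g+\frac{K-g}{t}=3\lambda+\frac{2J}{\rho^2}\Big(3-\frac2t\Big).
\label{eq:H}
\end{equation}

Next let $\mathcal A(V_1,V_2)$ be the area of the standard double bubble in $\R^4$. The volumes and area of this bubble are smooth functions of its curvatures. In Definition~\ref{def:adapted} with offset zero, we may vary the curvatures while holding the $c_i$ fixed. Writing $\Sigma_{ij}$ for the walls, this gives
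\[
\sum_i\dot\kappa_i\dot V_i=-\frac12\sum_{i<j}(\dot\kappa_i-\dot\kappa_j)^2\int_{\Sigma_{ij}}\big(|X|^2+|Y|^2\big)<0\qquad(\dot\kappa\ne0).
\]
So the map from curvatures to volumes is a local diffeomorphism, and $\mathcal A$ is smooth. Its partial derivatives are the pressures $3\kappa_i$.

Fix a small ball in $U$, centred at a point of one lifted arc of $B$ and away from the other two. Let $Z$ be a smooth vector field supported in it. Flow our lifted cluster along $Z$ for a time $\tau$, and let $F(\tau)$ be its area minus the value of $\mathcal A$ at its volumes. Then $F\ge0$ by Theorem~\ref{thm:euclid}, and $F(0)=\frac\pi2(I_a-P_*)\to0$. Also $F''$ is bounded on a fixed interval about $0$, uniformly along the sequence. Taylor's theorem gives $F'(0)^2\le C(I_a-P_*)$.

By eq.~(\ref{eq:H}), with $\widehat\nu$ the normal of the lifted arc,
\[
F'(0)=\int\Big[3(\lambda-\lambda_*)+\frac{2J}{\rho^2}\Big(3-\frac2t\Big)\Big]\,Z\cdot\widehat\nu .
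\]
The functions $1$ and $\rho^{-2}(3-2/t)$ are linearly independent on any open piece of the lifted arc of $B$. We can therefore choose two fields $Z$ for which the resulting linear forms in $(\lambda-\lambda_*,J)$ converge to independent forms. Doing so for each arc gives $\eta^2\le C(I_a-P_*)$. With eq.~(\ref{eq:vertex}), this proves (ii).
\end{proof}

\section{Isoperimetric clusters in 3D}

For up to four masses in 3D, Theorem~\ref{thm:main} uses only the published results of \citet{mn} in $\R^5$.

For two masses and $a\le\ac$, the walls meet on a circle of radius $R$. The origin lies in the disc that it spans, at a distance $r_0$ from the centre. If both masses equal $M$, then
\[
\kappa^5=\frac{153\pi}{80M},\qquad\ac=\frac3{4\kappa^2},\qquad P_*=\frac{15}2\kappa M .
\]
For three masses and $a\le\ac$, the origin lies on the segment joining the two tetrahedral vertices, and its distances from them have product $a$. For four masses, $\ac$ is the only positive offset at which a standard bubble is isoperimetric.

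\section{Conclusions}

The perimeter found by \citet{gc} for $p=2$ and $a\le\ac$ does not depend on $a$ because, up to a constant factor, it is the area of a round sphere in $\R^{d+2}$. Changing $a$ only changes the circle on that sphere which the fibres span. For a cluster of up to $d+1$ bubbles, this circle must lie on every wall of the lifted standard bubble, and $\sqrt{\ac}$ is the largest radius that fits.

The resulting bound is sharp on the whole interval $0\le a\le\ac$ for up to $d$ bubbles, at one offset for $d+1$, and at none for $d+2$. For planar double bubbles we have also found the exact order of its failure just above $\ac$.

We have not determined the isoperimetric clusters for $p\ne2$. Outside the range~(\ref{eq:range}), Theorem~\ref{thm:beyond} is our only description of their shape. We expect its mirror symmetry to hold for every $a>\ac$, but our proof needs the cluster to be close to a standard one.

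\appendix
\section{Reduction to three arcs near the critical offset: proof of Lemma~\ref{lem:conv}}
\label{sec:app}

We use the regularity theory for planar clusters with the smooth positive density $r^2+a$, $a>0$; see \citet[Chapter 13]{morgan} and \citet[Proposition 2.6 and Theorem 2.8]{hirsch}. An isoperimetric cluster is bounded. Its boundary consists of finitely many smooth curves, each separating two different regions and meeting in threes at $120^\circ$. The first variation of perimeter is a linear combination of the first variations of the masses. The coefficients are the pressures, and their differences are the generalised curvatures.

\begin{proof}
{\bf Upper bound:} Choose smooth vector fields $Z_1,Z_2$ with small supports that push the two outer walls of $B$ outwards, and let
\[
\varphi_\tau(x)=x+\tau_1Z_1(x)+\tau_2Z_2(x).
\]
The derivative of the masses of $\varphi_\tau(B)$ with respect to $\tau$ is invertible at $\tau=0$. So there is a smooth function $\tau(a)$, defined on both sides of $\ac$ and vanishing there, such that $\varphi_{\tau(a)}(B)$ has masses $M_1,M_2$ for the offset $a$. Its perimeter is smooth in $a$. By Theorem~\ref{thm:main} this perimeter takes its minimum value $P_*$ at $\ac$, which gives the upper bound.

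{\bf The limit:} Take a sequence of isoperimetric clusters with offsets tending to $\ac$. Their perimeters tend to $P_*$. By compactness, lower semicontinuity and Theorem~\ref{thm:main}, a subsequence converges in $L^1$ to some $B$. The perimeter of each of $E_0,E_1,E_2$ is lower semicontinuous and their sum converges, so each converges. The weighted length of each of the three types of wall is a linear combination of these perimeters, so it converges to its positive value for $B$.

Define $\varphi_\tau$ using this $B$. For any cluster close to $B$ in $L^1$, the masses after applying $\varphi_\tau$ are $C^2$-close, as functions of $\tau$, to those for $B$. This has two consequences for such clusters of bounded perimeter. A small error $\mu$ in the masses can be corrected at a cost of at most $C\mu$ in perimeter. And the first variation along $Z_1$ and $Z_2$ shows that the pressures in our sequence are bounded.

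{\bf Three faces:} Call a component of the complement of the boundary a \emph{face}. A bounded face of mass $\mu$ has perimeter at least $c\mu^{3/4}$, by Theorem~\ref{thm:main} with $k=1$. It shares at least half of this perimeter with one of the other two regions. Transferring the face to that region saves at least $\frac12c\mu^{3/4}$, and if $\mu$ is small then restoring the masses costs at most $C\mu$. So the masses of the bounded faces are bounded below by a positive constant, as well as above.

Suppose that one region, possibly the exterior, had two or more faces along a subsequence. Relabel a bounded one as a new region, which does not change the perimeter. Passing to a further limit, we would split a region of $B$ into two parts of positive mass without increasing the perimeter. This is impossible, because the regions of $B$ are connected open sets.

So eventually there are exactly three faces. By Euler's formula the boundary is either two disjoint closed curves or a connected graph with two vertices. The first is excluded because all three types of wall occur. In the second, no edge has the same face on both sides, so all three edges join the two vertices.

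{\bf Convergence of the arcs:} The arcs have bounded lengths, since $\rho\ge a$. They stay in a bounded set, since the boundary is connected and the regions converge. They solve the equation of constant generalised curvature with bounded constants. A subsequence therefore converges smoothly to three arcs of positive length.

These limiting arcs cover the boundary of $B$, and their total weighted length is $P_*$. So they lie in that boundary and trace it exactly once. A smooth arc within the boundary cannot pass through a $120^\circ$ vertex. Each limiting arc thus lies in one arc of $B$, and since together they cover all three, they are the three arcs of $B$.
\end{proof}

\end{document}
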